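# The cost of linearizing solvable and quasi-solvable loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Oliveira, Bensalem and Prevosto generate invariants of a solvable polynomial loop by first turning it into a linear loop with more variables. We determine what this step costs, and what happens when solvability is relaxed. For solvable loops with $n$ variables and degree $d\ge2$, the worst-case number of variables is exactly the number of partitions of $d^n$ into powers of $d$. We then let the matrices in the definition of solvability depend polynomially on earlier blocks of variables, keeping one block structure for all bodies of the loop. Such a *quasi-solvable* loop may or may not be linearizable. Deciding this, for rational coefficients, is EXPSPACE-complete, and the smallest linearization is doubly exponential in $n$ in the worst case. Both lower bounds hold for loops with several bodies, all affine except one, which is quadratic and solvable. For loops of the same kind, linearizability from one given initial state is undecidable.

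## 1 Introduction

Verifying a program requires invariants for its loops, and these are much easier to find when the assignments are linear. De Oliveira, Bensalem and Prevosto [1] therefore *linearize* a polynomial loop before analysing it. They store some polynomials in fresh variables, so that all variables evolve linearly whatever the initial state.

Their procedure applies to *solvable* assignments. The variables are split into blocks, and each block is multiplied by a constant matrix and increased by a polynomial in the earlier blocks. Solvability is easy to test, but it is only a sufficient condition. One may thus hope to use fewer variables, or to replace the test by one that accepts more linearizable loops.

We measure both hopes. The procedure of [1] is exactly optimal in the worst case (Theorem 1). To enlarge its scope, we allow the matrices to depend on the earlier blocks, as in `y := c*y`. Our main results concern this class of quasi-solvable loops.

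- Some linearizable quadratic loops with $n$ variables need $2^{2^{\Omega(n)}}$ variables once linearized (Theorem 2).
- If a loop of degree $d$ is linearizable, then $d^{\,n^{O(n^2)}}$ variables suffice (Theorem 3).
- Linearizability is EXPSPACE-complete for rational coefficients (Theorem 4).
- It is undecidable if the linear loop need only be correct from one given initial state (Theorem 5).

Every body in our hard instances is solvable on its own. The difficulty comes from bodies that need different orders on the variables.

**Outline.** Section 2 fixes the model and Section 3 explains the ideas on an example. Section 4 bounds the size of linearizations, and Section 5 treats the decision problems. All proofs are in the appendix.

**State of the art.** Solvable mappings come from [2], and the linear treatment of monomials from [3]. The bound in [1] is $\binom{n+e}{e}$ variables, where $e$ is the degree of the added polynomials. Hark, Frohn and Giesl [4] observed that $e$ can exceed the degree of the loop, and bounded it through the dependencies between variables. Theorem 1 gives the exact worst case.

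Linearizable maps are called locally finite in affine geometry [5], and a sufficient condition for their continuous-time analogue appears in [6]. Invariants of certain loops whose coefficients depend on the loop counter are computed in [7]. For several polynomial maps, the closest decision result is Whang's [8]: one can decide whether they generate a finite monoid. Linearizability asks instead whether this monoid, usually infinite, has bounded degree. We know of no earlier decision procedure or hardness result for this question on quasi-solvable loops with several bodies.

We borrow several ideas. Enforcing a test by multiplying by the tested value is used by Benedikt et al. [9], and by Hrushovski et al. [10] to show that strongest polynomial invariants are uncomputable. Theorem 5 is a short adaptation of the latter reduction. Both works start from a known state, whereas Theorems 2 and 4 must control every initial state. Our counters square their range at each level, as Lipton's do [11]. The upper bound adapts the graph of products of constant rank from [10], and combines it with a lattice argument in the spirit of Gérard and Levelt [12].

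## 2 Preliminaries

**Mathematical background.** Coefficients lie in a subfield $\mathbb K$ of $\mathbb C$. In decision problems $\mathbb K=\mathbb Q$, and polynomials are given as lists of monomials. The degree of a polynomial map or matrix is the largest degree of its entries.

**Programming model.** As in [1], a loop has the form

```
while (*) do  x := g_1(x)  OR ... OR  x := g_p(x)  done
```

where the *bodies* $g_i:\mathbb K^n\to\mathbb K^n$ are polynomial. For a word $w=i_1\cdots i_\ell$ we put $g_w=g_{i_\ell}\circ\dots\circ g_{i_1}$. The empty word gives the identity.

**Definition 1.** A loop is *quasi-solvable* if its variables can be split into blocks $\mathbf x_1,\dots,\mathbf x_k$, the same for all bodies, so that each body has the form
$$\mathbf x_j:=M_j(\mathbf x_1,\dots,\mathbf x_{j-1})\,\mathbf x_j+P_j(\mathbf x_1,\dots,\mathbf x_{j-1})\qquad(1\le j\le k),$$
with polynomial matrices $M_j$ and polynomial vectors $P_j$ depending on the body. The loop is *solvable* if this can be done with constant matrices $M_j$. A body is solvable if the loop made of this body alone is.

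**Definition 2.** A *linearization of size $N$* is a polynomial map $\Phi:\mathbb K^n\to\mathbb K^N$ whose components include $1,x_1,\dots,x_n$, together with constant matrices $L_i$ such that $\Phi\circ g_i=L_i\Phi$ for all $i$.

As in [1], the original variables are kept. We put no restriction on the degree of $\Phi$. Let $W$ be the vector space spanned by $1$ and the components of all the $g_w$.

**Property 1.** *A loop is linearizable if and only if the degrees of the $g_w$ are bounded. The least size of a linearization is then $\dim W$.*

## 3 Overview of our approach

**Conflicting bodies.** Consider the loop

```
while (*) do
   (y, y') := (0, y)
   OR
   (y, y') := (t*y', 0)
done
```

Each body is solvable, and the loop is quasi-solvable with blocks $(t)$ and $(y,y')$. Alternating the bodies produces $ty,\ t^2y,\ t^3y,\dots$, so the loop is not linearizable.

Now let the first body also perform `(t,c) := (c,0)`. The successive factors become $c,0,0,\dots$, and the loop is linearizable. Linearizability thus depends on whether a product of factors must eventually vanish.

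**Steps of the lower bound.** We read each factor $t$ as a guard $t\ne0$. We then need a small program with such guards that stops from *every* state, but can run for a very long time. It cannot rely on an initialization, and it has no equality test. Our program checks an equality by excluding every other possible value, one at a time. A smaller counter times this check, and each counter becomes reliable once the previous one is.

**Steps of the upper bound.** We show that such delays arise only from drops in the rank of $g_w$. Each possible rank raises the degree bound to a power polynomial in $n$.

## 4 Size of linearizations

### 4.1 Solvable loops

Let $B(n,d)$ be the number of $\alpha\in\mathbb N^n$ with $\sum_{i=1}^n\alpha_id^i\le d^n$. Filling the slack with parts equal to $1$ shows that this is the number of partitions of $d^n$ into powers of $d$.

**Theorem 1.** *Let $n\ge1$ and $d\ge2$. Every solvable loop with $n$ variables and degree at most $d$ has a linearization by at most $B(n,d)$ monomials. If $p_1>\dots>p_n$ are primes and $x_0$ stands for $1$, the loop with the single body*
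$$x_i:=p_i(x_i-1)+x_{i-1}^d\qquad(1\le i\le n)$$
*has no smaller linearization. Moreover,*
$$\frac{d^{\binom n2}}{(n-1)!}\le B(n,d)\le4\,d^{\binom n2}.$$

**Note.** The procedure of [1] only creates monomials counted by the upper bound, so it is optimal in the worst case. For $d=2$ and $n=1,\dots,6$, the sizes are $2,4,10,36,202,1828$. Fixing the degree of the loop does not make linearization polynomial in $n$.

### 4.2 Multiple bodies

**Guarded programs.** A *guarded program* is a finite directed graph together with a vector $c$ of complex registers. Each edge $e$ carries an affine function $\ell_e$ and an affine map $A_e$. It can be taken when $\ell_e(c)\neq0$, and it performs $c:=A_e(c)$. An edge without a guard has $\ell_e=1$. A run may start at any vertex with any register values.

The associated loop has a first block $(c,t)$, and a second block with two variables $y_q,y'_q$ for each vertex $q$. Its bodies are as follows.

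- For an edge $e:q\to q'$, the body $g_e$ performs $(c,t,y'_{q'}):=(A_e(c),\ell_e(c),y_q)$ and sets the rest of the second block to $0$.
- The body $g_*$ performs $(y_q,y'_q):=(t\,y'_q,0)$ for all $q$.

This loop is quasi-solvable. The $g_e$ are affine, and $g_*$ is solvable with blocks $(c,t,y')$ and $(y)$. We call a register $z$ a *marker* if it is never modified and is read only by guards $z\ne0$.

**Property 2.** *If a guarded program has no infinite run, its loop is linearizable. If some run passes a guard on a marker $k$ times, then $\dim W>k$.*

**Counters without initialization.** The following program has a marker `z` and $m$ levels of four registers.

```
tick:     assume z ≠ 0
          for j = 1..m (unrolled):
             clk_j := clk_j + 1
             assume err_j - clk_j ≠ 0
             assume err_j + clk_j ≠ 0
             new_j := new_j  OR  new_j := new_j + 1
          goto close_1

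close_j:  assume new_j ≠ 0; commit_j; goto tick     (advance)
          OR
          new_j := 0; commit_j; goto close_{j+1}    (wrap)

close_{m+1}:  goto tick
```

Here $1\le j\le m$, and `commit_j` is the simultaneous assignment

```
(err_j, clk_j, old_j, new_j) := (new_j - old_j - 1, 0, new_j, 0)
```

Level $j$ guesses its next value in `new_j` while it checks its previous guess through `err_j`. A *tick* is one pass from the label `tick` back to that label. Put $T_0=1$ and $T_j=T_{j-1}(T_{j-1}+1)$, so that $T_j\ge2^{2^{j-1}}$ for $j\ge1$.

**Property 3.** *In every infinite run and for each $0\le j\le m$, from some point on, $\mathtt{close}_{j+1}$ is entered at intervals of exactly $T_j$ ticks. From $z=1$ and all other registers $0$, there is an infinite run that enters each $\mathtt{close}_{j+1}$ exactly at the ticks numbered by the multiples of $T_j$.*

Blocking $\mathtt{close}_{m+1}$ therefore stops every run, but only after a long delay.

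**Theorem 2.** *For each $m\ge1$ there is a linearizable quasi-solvable loop with $O(m)$ variables and bodies, all of whose linearizations have size greater than $2^{2^{m-1}}$. It has two blocks and coefficients in $\{-1,0,1\}$. All its bodies are affine except one, which is quadratic and solvable.*

### 4.3 A doubly exponential upper bound

More blocks, more bodies or other constants cannot add a third exponential.

**Theorem 3.** *Let $n,d\ge2$. If a quasi-solvable loop with $n$ variables and degree at most $d$ is linearizable, then the degrees of all the $g_w$, and $\dim W$, are at most $d^{\,n^{O(n^2)}}$. The implied constant is absolute.*

The proof adds one block at a time. Given polynomial maps $A_i:\mathbb C^m\to\mathbb C^m$ and polynomial $r\times r$ matrices $M_i$ on $\mathbb C^m$, put
$$F_i(c,y)=(A_i(c),M_i(c)y),\qquad F_w(c,y)=(A_w(c),M_w(c)y).$$
Thus $M_{uv}=(M_v\circ A_u)M_u$.

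**Property 4.** *Let $n,D\ge2$, $r\ge1$ and $m+r\le n+1$. Suppose that all the $A_w$ and all the $M_i$ have degree at most $D$. If the degrees of the $M_w$ are bounded, they are at most $D^{\,n^{O(n)}}$.*

## 5 Deciding linearizability

**All initial states.** Theorem 3 gives an algorithm: close the span of $1,x_1,\dots,x_n$ under the bodies, and reject if a degree exceeds the bound. This test can be organised in exponential space, and that is optimal.

**Theorem 4.** *Deciding whether a quasi-solvable loop with rational coefficients is linearizable is EXPSPACE-complete. It is already hard for loops with two blocks whose bodies are all affine except one, which is quadratic and solvable.*

**One initial state.** A loop is *linearizable from $a$* if Definition 2 holds with the identities $\Phi(g_i(x))=L_i\Phi(x)$ required only at states $x$ reachable from $a$. For instance, `(c,y) := (c-1, c*y)` is not linearizable. It is linearizable from $(5,1)$, because $y$ vanishes after six steps.

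**Theorem 5.** *It is undecidable whether a quasi-solvable loop with integer coefficients is linearizable from a given integer state. When it is, the least size has no computable bound in terms of the input. Both statements hold under the restrictions of Theorem 4.*

## 6 Conclusion and future work

Linearization as performed in [1] cannot be improved in the worst case on solvable loops. It extends to a complete procedure on quasi-solvable loops, at an unavoidable doubly exponential cost in size. No complete procedure can also exploit the initial state.

These bounds concern linearization itself. They do not prevent one from searching body by body for polynomials $P$ of fixed degree with $P\circ g_i=\lambda_iP$.

For quadratic quasi-solvable loops, the top exponent lies between $\Omega(n)$ and $O(n^2\log n)$, and we do not close this gap. Our doubly exponential examples use several non-invertible bodies, so invertible loops may be cheaper. We also leave open the decidability of linearizability for several bodies without a common block structure.

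## 7 Appendix

### Smallest linearization (Property 1)

The span of the components of $\Phi$ contains $1,x_1,\dots,x_n$ and is stable under composition with each $g_i$. It therefore contains $W$. Conversely, $W$ is stable, so if it has finite dimension, any basis extending $1,x_1,\dots,x_n$ is a linearization. A space of polynomials has finite dimension exactly when its degrees are bounded. ∎

### Solvable loops (Theorem 1)

*Upper bound.* Number the variables block by block, and give those of block $j$ the weight $d^{j-k}$. A body replaces each variable by a combination of monomials of no larger weight. So the monomials of weight at most $1$ form a linearization. If $x_i$ is in block $j$, then $k-j\le n-i$, so its weight is at least $d^{i-n}$. The exponents of these monomials therefore satisfy $\sum\alpha_id^i\le d^n$.

*Lower bound.* Define polynomials $h_i(y_1,\dots,y_i)$ by $h_0=1$ and
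$$h_i=1+y_i+\sum_{\alpha\ne0}\frac{a_\alpha}{p^\alpha-p_i}\,y^\alpha,\qquad\text{where } h_{i-1}^d=1+\sum_{\alpha\ne0}a_\alpha y^\alpha .$$
The denominators are positive because the primes decrease. All coefficients are thus nonnegative, and nothing cancels. By construction,
$$h_i(p_1y_1,\dots,p_iy_i)=p_i(h_i-1)+h_{i-1}^d.$$

We claim that the support of $h_i$ is $S_i=\{\alpha\in\mathbb N^i:\sum_j\alpha_jd^j\le d^i\}$. By induction, it suffices to write each $\alpha\in S_i$ with $\alpha_i=0$ as a sum of $d$ elements of $S_{i-1}$. List $\alpha_j$ items of size $d^j$ for each $j$, in decreasing order. Each size divides $d^{i-1}$ and all earlier sizes, so the partial sums never jump over a multiple of $d^{i-1}$. Cutting at these multiples gives at most $d$ groups, each of total size at most $d^{i-1}$. This proves the claim.

Starting from $(h_1(y),\dots,h_n(y))$, the value of $x_n$ after $\ell$ steps is $\sum_{\alpha\in S_n}c_\alpha(p^\alpha)^\ell y^\alpha$, with every $c_\alpha>0$. The numbers $p^\alpha$ are distinct. By Vandermonde's determinant, these polynomials span a space of dimension $|S_n|$. Hence $\dim W\ge B(n,d)$.

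*Estimates.* Apart from $(0,\dots,0,1)$, the set $S_n$ consists of the integer points of a simplex with axes of lengths $d,d^2,\dots,d^{n-1}$. The unit cubes based at these points cover the simplex, whose volume is $d^{\binom n2}/(n-1)!$. In the other direction, $B(n,d)\le1+\prod_{j=1}^{n-1}(d^j+1)\le4d^{\binom n2}$. ∎

### Guarded programs (Property 2)

The first block of $g_w$ is always affine. The second block is zero if $w$ contains two consecutive edges or two consecutive letters $*$. For $w=e_1{*}\,e_2{*}\cdots e_k{*}$, it is zero unless $e_1\cdots e_k$ is a path. For a path starting at $q$, its only possibly nonzero component is
$$y_q\prod_{j=1}^k\ell_{e_j}\big(A_{e_1\cdots e_{j-1}}(c)\big).\tag{1}$$

Suppose that (1) is a nonzero polynomial for arbitrarily long paths. König's lemma gives an infinite path on which every factor is a nonzero affine function of $c$. Countably many proper affine subspaces cannot cover a complex affine space. Some $c$ therefore satisfies all these guards, and gives an infinite run.

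So if there is no infinite run, (1) vanishes for all paths of some length $k$. Every word of length $2k+1$ or more then has a factor that annihilates the second block. The degrees are bounded, and Property 1 applies.

If a run passes a guard on the marker $z$ exactly $k$ times, its prefixes give nonzero polynomials (1) of degrees $1,\dots,k$ in $z$. Together with $1$, they are linearly independent. ∎

### Counters (Property 3 and Theorem 2)

Every cycle of the graph passes through `tick`, so an infinite run has infinitely many ticks. Each tick enters $\mathtt{close}_1$, which settles $j=0$.

Suppose that $\mathtt{close}_j$ is eventually entered at intervals of $T=T_{j-1}$ ticks. A commit resets `new_j` and `clk_j`. Between two commits, `clk_j` therefore takes the values $1,\dots,T$, and the next committed value lies in $\{0,\dots,T\}$.

Let $a,a'$ be two successive committed values in this range. The second commit sets `err_j` to $a'-a-1$, an integer between $-T-1$ and $T-1$. The next $T$ ticks exclude $\pm1,\dots,\pm T$. Hence $a'\equiv a+1\pmod{T+1}$.

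Level $j$ wraps exactly when it commits $0$, since advancing requires a nonzero value. So it eventually wraps at intervals of $T(T+1)=T_j$ ticks.

For the second statement, let each level commit $1,2,\dots,T,0$ cyclically. Then `err_j` is always $0$ or $-T-1$, and no guard fails. This proves Property 3.

For Theorem 2, delete the edge leaving $\mathtt{close}_{m+1}$. By Property 3 no infinite run remains, while some run passes the marker guard $T_m$ times. The program has $O(m)$ registers, vertices and edges. Property 2 concludes. ∎

### Adding one block (Property 4)

Here $W$ denotes the span of $1$ and the components of all the $A_w$. Let $W^k$ be the span of the products of $k$ elements of $W$, and let $\delta(f)$ be the least $k$ with $f\in W^k$. For a matrix, take the maximum over its entries. The space $W$ contains the coordinates, has degree at most $D$ and is stable under the $A_i$. Hence
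$$\delta\le\deg\le D\delta,\qquad\delta(M_{uv})\le\delta(M_u)+\delta(M_v).$$

**Step 1: words of constant rank.** Let $V_w$ and $Y_w$ be the Zariski closures of the images of $F_w$ and $A_w$. Both are irreducible. The *rank* of $w$ is $\dim V_w$, which is the generic rank of the Jacobian $JF_w$. Every factor of $w$ has rank at least that of $w$. Let $E_\rho$ be the largest $\delta(M_w)$ among words of rank at least $\rho$, with $E_{m+r+1}=0$.

Fix $\rho$ and put $E=E_{\rho+1}+D$. Consider the directed graph whose vertices are the nonempty words $u$ of rank $\rho$ with $\delta(M_u)\le E$. It has an edge $u\to v$ when $uv$ has rank $\rho$, that is, when $F_v(V_u)$ is dense in $V_v$.

Given $w$ of rank $\rho$, repeatedly remove the shortest nonempty prefix of rank $\rho$. Each such prefix, without its last letter, is empty or has larger rank. We obtain $w=u_1\cdots u_hu'$, where $u_1\to\dots\to u_h$ is a path and $\delta(M_{u'})\le E$.

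Let $\theta(v)$ be the matrix of $\rho\times\rho$ minors of $JF_v$. For vertices $v$, these matrices lie in a complex vector space of dimension at most
$$N=4^{n+1}\big((n+1)DE+1\big)^{n+1}.$$
The chain rule gives $\theta(uv)=(\theta(v)\circ F_u)\,\theta(u)$. So each $u$ determines a linear subspace $Z_u$ such that $u\to v$ if and only if $\theta(v)\notin Z_u$. This has two consequences.

- *A shortest path $v_0\to\dots\to v_\ell$ has $\ell\le N$.* Indeed, $Z_{v_{i-1}}$ contains $\theta(v_j)$ for $j>i$, but not $\theta(v_i)$. So $\theta(v_1),\dots,\theta(v_\ell)$ are independent.
- *A path changes strongly connected component at most $2N$ times.* Take every second edge $a_i\to b_i$ among those that change component. For $i<j$ there is no edge $a_j\to b_i$, since it would put a skipped edge on a cycle. So the $\theta(b_i)$ are independent.

It remains to bound $\delta(M_{u_0\cdots u_h})$ for a path inside one component. If $h=0$ or $Y_{u_0}$ is a point, it is at most $E$. Assume otherwise. In Steps 2 to 4, all vertices and edges belong to this component.

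**Step 2: degrees at infinity.** Let $W_u$ be the space of restrictions of $W$ to $Y_u$. It embeds $Y_u$ in a projective space, where the element $1\in W_u$ defines the hyperplane at infinity. The closure $\overline Y_u$ is parametrized by polynomials of degree at most $D$, because $W\circ A_u\subseteq W$. By Bézout's inequality, its degree is at most $q=D^n$.

Along an edge $u\to v$, the set $A_v(Y_u)$ is dense in $Y_v$. Composition with $A_v$ therefore injects $W_v$ into $W_u$. The edge lies on a cycle, so this injection is bijective. Thus $A_v$ induces a linear isomorphism $\overline Y_u\to\overline Y_v$ that respects the hyperplanes at infinity.

On the normalization of $\overline Y_u$, write the pullback of that hyperplane as $H=\sum e_\Gamma\Gamma$, with $\Gamma$ prime and $e_\Gamma>0$. Each $\Gamma$ gives a function $\nu_\Gamma=-\operatorname{ord}_\Gamma/e_\Gamma$ on $\mathbb C(Y_u)$, which we call a *degree of $u$*. Each edge transports the degrees of $u$ bijectively to those of $v$. We need three facts, for integers $k\ge0$.

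1. There are at most $q$ degrees of $u$.
2. If $0\ne f\in W_u^k$, then $-qk\le\nu(f)\le k$ for each degree $\nu$.
3. If $f\in\mathbb C[Y_u]$ and $\nu(f)\le k$ for each degree $\nu$, then $\deg(f\circ A_u)\le kD$.

The intersection numbers $m_\Gamma=e_\Gamma\,\Gamma\cdot H^{\dim Y_u-1}$ are positive integers, and their sum is $\deg\overline Y_u\le q$. This gives fact 1.

In fact 2, the upper bound follows from the definition. Since $f$ has no poles outside $H$ and its divisor has degree zero, $\sum m_\Gamma\nu_\Gamma(f)\ge0$. The upper bounds on the other terms then give the lower bound.

In fact 3, $f$ is a global section of $\mathcal O(kH)$. A basis $\Psi$ of $W_u$ generates $\mathcal O(H)$, so $|f|/\|\Psi\|^k$ is bounded by compactness. Hence $|f(A_u(c))|=O(\|c\|^{kD})$ as $\|c\|\to\infty$, as required.

**Step 3: invertible maps along edges.** Consider the row vectors $\lambda$ over $\mathbb C[Y_u]$ such that $\lambda(c)y$ vanishes on $V_u$. Let $I_u\subseteq\mathbb C(Y_u)^r$ be their common kernel.

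For an edge $u\to v$, identify $Y_u$ with $Y_v$ through $A_v$, and let $T$ be the restriction of $M_v$ to $Y_u$. By density, $\lambda y$ vanishes on $V_v$ if and only if $\lambda Ty$ vanishes on $V_u$. Therefore $TI_u=I_v$. Such a $\lambda$ even satisfies $\lambda T=0$, since $V_v$ contains $F_v(Y_u\times\mathbb C^r)$. So $I_v$ is the whole column space of $T$.

The dimension of $I_u$ cannot increase along an edge. It is thus a constant $b\le r$ on the component, and $T:I_u\to I_v$ is bijective. If $b=0$, then $M_{u_0u_1}=0$ and we are done, so assume $b\ge1$.

Extend each degree $\nu$ to vectors by taking the maximum over the coordinates. We claim that, with $C=4rEq$,
$$\nu(y)-C\le\nu(Ty)\le\nu(y)+E\qquad(y\in I_u).\tag{2}$$
The right inequality follows from fact 2. For the left one, $u$ has an incoming edge, so $I_u$ has a basis matrix $G$ with entries in $W_u^E$. The matrix $TG$ has rank $b$ and entries in $W_u^{2E}$. By fact 2, a nonzero $b\times b$ minor has $\nu\ge-2bEq$. For $y=G\xi$, Cramer's rule gives
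$$\nu(\xi)\le\nu(Ty)+2(b-1)E+2bEq.$$
Together with $\nu(y)\le\nu(\xi)+E$, this proves (2).

**Step 4: making the bound effective.** A *site* is a pair $\sigma=(u,\nu)$, where $\nu$ is a degree of $u$. Edges move sites bijectively. Each move can be undone, by completing its edge to a cycle and repeating that cycle.

Any two sites on a common path can be joined, in either direction, by at most $L=5Nq^2$ moves. To see this, fix a vertex $o$. Every vertex lies on a closed walk through $o$ of length at most $2N$. Repeating it at most $q$ times puts each site $\sigma$ on a closed walk of length at most $2Nq$ through some site $\bar\sigma$ over $o$. On a shortest path, two sites with the same $\bar\sigma$ are at most $4Nq$ moves apart. There are at most $q$ values of $\bar\sigma$, so the path has at most $q(4Nq+1)\le L$ sites.

For $y\in I_u$, let $\nu^*_\sigma(y)$ be the largest degree of the image of $y$ along any path from $\sigma$, including the empty path. The degrees of the $M_w$ are bounded by hypothesis, so $\nu_\sigma^*-\nu$ is nonnegative and bounded. The subsets $\{\nu\le0\}$ and $\{\nu^*_\sigma\le0\}$ of $I_u$ are therefore lattices over the discrete valuation ring of $\nu$.

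The elementary divisor theorem now gives a basis $f_1,\dots,f_b$ of $I_u$ and numbers $\gamma_1(\sigma)\le\dots\le\gamma_b(\sigma)$ such that
$$\nu\Big(\sum_i\xi_if_i\Big)=\max_i\nu(\xi_i),\qquad \nu_\sigma^*\Big(\sum_i\xi_if_i\Big)=\max_i\big(\nu(\xi_i)+\gamma_i(\sigma)\big).$$
Every $i$-dimensional subspace meets the span of $f_i,\dots,f_b$ nontrivially. So $\gamma_i(\sigma)$ is the least $\gamma$ for which $\nu^*_\sigma\le\nu+\gamma$ on some $i$-dimensional subspace.

For a move $\sigma\to\sigma'$, the definition gives $\nu^*_{\sigma'}(Ty)\le\nu^*_\sigma(y)$. With (2), this yields $\gamma_i(\sigma')\le\gamma_i(\sigma)+C$. Any two sites on a common path therefore satisfy
$$|\gamma_i(\sigma)-\gamma_i(\sigma')|\le LC.\tag{3}$$

Write a move in the chosen bases as $Tf_i=\sum_jt_{ji}f'_j$. The bounds on $\nu(Tf_i)$ and $\nu^*_{\sigma'}(Tf_i)$ give
$$\nu(t_{ji})\le\min\{E,\ \gamma_i(\sigma)-\gamma_j(\sigma')\}.\tag{4}$$

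Along a path, an entry of the composite map is a sum of products of such coefficients, one product for each sequence of indices. The coefficients are transported between function fields, which does not change their degrees. By (3) and (4), a stretch that starts and ends at the same index contributes at most $LC$.

Given a sequence of indices, jump to the last occurrence of the current index, take one step, and repeat. This splits the sequence into at most $b$ such stretches and $b$ single steps. A path of any length thus raises the degree of a vector by at most $b(LC+E)$.

**Step 5: conclusion.** The columns of $M_{u_1}$ restricted to $Y_{u_0}$ lie in $I_{u_1}$ and have $\nu\le E$. By Step 4, the entries of $M_{u_1\cdots u_h}$ restricted to $Y_{u_0}$ satisfy
$$\nu\le k:=E+r(LC+E)$$
for every degree $\nu$ of $u_0$. Fact 3 gives $\delta(M_{u_0\cdots u_h})\le kD+E$.

By Step 1, a word of rank $\rho$ splits into at most $2N+1$ such pieces and a remainder. Hence $E_\rho\le(2N+2)(kD+E)$. Since $E\ge D\ge2$, each of $N,q,L,C,k$ is at most $E^{O(n\log n)}$, so
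$$E_\rho+D\le(E_{\rho+1}+D)^{O(n\log n)}.$$
There are at most $n+2$ ranks. It follows that $\deg M_w\le DE_0\le D^{\,n^{O(n)}}$. ∎

### Upper bound (Theorem 3)

Work over $\mathbb C$, which does not change degrees. The first block is affine. Suppose that all compositions have degree at most $D\ge d$ on the first $j-1$ blocks. Apply Property 4 with $c=(\mathbf x_1,\dots,\mathbf x_{j-1})$ and, for each body, the matrix
$$\begin{pmatrix}M_j&P_j\\0&1\end{pmatrix}.$$
Its hypothesis holds by Property 1. The first $j$ blocks then have degree at most $D^{\,n^{O(n)}}$. After at most $n$ blocks we obtain a degree bound $\Delta=d^{\,n^{O(n^2)}}$, and $\dim W\le(\Delta+1)^n$. ∎

### Complexity (Theorem 4)

*Membership.* Let $\Delta$ be the degree bound of Theorem 3. The polynomials of degree at most $\Delta$ form a space of doubly exponential dimension $S$. On this space, write $f\circ g_i=B_if+C_if$, where $C_if$ collects the terms of degree greater than $\Delta$.

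By induction on words, all the $g_w$ have degree at most $\Delta$ if and only if all the vectors $C_iB_{i_1}\cdots B_{i_\ell}x_j$ vanish. It suffices to take $\ell<S$, because the spans of the vectors $B_{i_1}\cdots B_{i_\ell}x_j$ stabilize by then.

This is a zero test for a weighted automaton, and we treat it by squaring, as in [13]. The sum of the squared coordinates of all these vectors is read off the matrices $\big(\sum_iC_i\otimes C_i\big)\big(\sum_iB_i\otimes B_i\big)^\ell$ for $\ell<S$.

The entries of $B_i$ and $C_i$ are coefficients of products of at most $\Delta$ polynomials. Kronecker substitution makes these univariate, of doubly exponential degree. Iterated products of rational polynomials and matrices can be computed in space polylogarithmic in their size [14]. Recomputing intermediate bits on demand, the whole test takes exponential space.

*Hardness.* Three counters simulate a Turing machine that halts in space $s$, using $2^{O(s)}$ steps [15]. The following problem is thus EXPSPACE-hard: given $m\ge2$ in unary and a deterministic three-counter machine started with zero counters, is it in its accepting state after $T=T_{m-1}$ steps? The accepting state is assumed to idle forever. Number the states by integers.

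Add to the program of Section 4.2 three counter registers and two registers `state` and `test`, with the following code.

- In each tick, after incrementing `clk_m`, assume `test ≠ clk_m`.
- When level $m$ advances, choose a machine state and assume that `state` differs from every other state. Then execute a branch of its instruction and update `state`. A decrement branch first assumes that the counter is nonzero. A zero branch copies the counter to `test`.
- At $\mathtt{close}_{m+1}$, assume that `state` differs from every non-accepting state. Then reset the counters to $0$ and `state` to the initial state.

The new program has polynomial size, and its runs project to runs of the old one.

Consider an infinite run. By Property 3, eventually there are exactly $T$ advances of level $m$ between two of its wraps. Each advance is followed by $T$ ticks in which `clk_m` takes the values $1,\dots,T$. The counters start at $0$ and stay in $\{0,\dots,T\}$, so every value copied to `test` must be $0$. The run therefore simulates $T$ steps faithfully, and the next wrap requires acceptance.

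Conversely, if the machine accepts, the run given by Property 3 extends to an infinite run of the new program.

An infinite run passes the marker guard infinitely often. By Property 2, the associated loop is linearizable if and only if the machine does not accept. EXPSPACE is closed under complement. ∎

### Initial states (Theorem 5)

Let $W_a$ be the space of restrictions of $W$ to the states reachable from $a$. As in Property 1, the loop is linearizable from $a$ if and only if $W_a$ has finite dimension, and every such linearization has size at least $\dim W_a$.

A reset vector addition system is a finite graph whose edges increment, decrement or reset a counter over $\mathbb N$. A decrement requires a positive value. It is undecidable whether finitely many configurations are reachable from a given one $(q_0,c_0)$ [16].

Add a vertex $f$, an edge without effect from every vertex to $f$, and loops at $f$ that decrement each counter. This does not affect finiteness. View the result as a guarded program, with guard $c_i\ne0$ on each decrement of $c_i$. Start its loop at the state $a$ with $c=c_0$, $y_{q_0}=1$ and all other variables $0$.

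Suppose that finitely many configurations are reachable. At a reachable state with a nonzero second block, $(c,t)$ is either initial or determined by a reachable configuration and one edge. It thus takes finitely many values. Every component of every $g_w$ is either affine in $(c,t)$, or linear in the second block with coefficients that are polynomials in $(c,t)$. Only the values of these coefficients on a finite set matter, so $W_a$ has finite dimension.

Otherwise, some $c_i$ takes infinitely many values at reachable states with $y_f\ne0$. By (1), $W$ contains $y_f\,c_i(c_i-1)\cdots(c_i-k+1)$ for every $k$. These functions are independent on those states, so $W_a$ has infinite dimension. This proves undecidability.

Finally, suppose that a computable bound $N$ on the least size existed. Infinitude could then be certified by $N+1$ elements of $W$ that are independent on finitely many reachable states. Finiteness is certified by enumerating the configurations. Running both searches would decide the problem of [16], a contradiction. ∎
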